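# Limits to Self-Regulation in Mixture Transition Distribution Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture transition distribution point process generates each duration by applying a Markov kernel to an earlier duration chosen at a random lag. We study how far such dependence can reduce the long-run variance of the arrival times, relative to a renewal process with the same duration distribution. We assume a stationary marginal density with finite variance, and one kernel, otherwise arbitrary, shared by all lags. With one active lag, the variance ratio can be arbitrarily small. With two or more, it is bounded away from zero over all kernels, unless the marginal satisfies a complete mixability condition that forces bounded support. We give a variational formula for the best bound that depends only on the lag weights, and evaluate it within a factor of two. For exchangeable kernels, we obtain the best such bound in closed form. For second-order models, the infimum of the ratio is $w_1w_2/(1+w_2)$ for every marginal. For non-increasing weights with $w_1\to0$, the infimum converges to a constant that is at least $1/4$, with equality exactly for symmetric marginals. Lag-specific kernels remove all of these restrictions.

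## 1 Introduction

A point process regulates itself when an early run of events is offset by later delays. The classical example is the self-correcting process of Isham and Westcott (1979), whose counts have bounded variance. For a model built from durations, the part of this effect that is due to dependence is measured by the index of dispersion for intervals (Cox and Lewis, 1966). This index is the long-run variance of the arrival times, divided by its value for independent durations with the same distribution.

Zheng, Kottas, and Sansó (2024) model durations with the mixture transition distribution (MTD) structure of Raftery (1985) and Le et al. (1996). Their MTD point processes (MTDPPs) extend the first-order processes of Wold (1948) to high-order memory, admit a prescribed stationary marginal, and are proposed for both self-exciting and self-regulating patterns. When all lags share one kernel, their Theorem 1 gives conditions under which the event rate converges to that of the corresponding renewal process. One may ask how small the fluctuations around this rate can be made by a good choice of kernel.

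The closest earlier results concern kernels with a linear conditional mean. The autocorrelations then satisfy Yule–Walker equations (Le et al., 1996; Zheng et al., 2022), from which the index can be computed. These equations do not cover general kernels. For first-order chains, the asymptotic variance has a sharp lower bound in terms of holding probabilities (see Brown et al., 2026, Theorem 2.5, and the references there), but that bound vanishes for kernels with densities. Kumar et al. (2017) study the equilibrium and mixing time of finite-state MTD models by tracing the lags backwards as a renewal process. Pairs of such ancestral lines appear in Kaj et al. (2001) and Hammond and Sheffield (2013), and we borrow this device. We are not aware of an earlier positive lower bound for the index that holds over all kernels.

In this article, we show that the random choice of lag produces fluctuations that a common kernel generally cannot cancel. We characterize the weights and marginals for which the index can approach zero, and identify the best lower bound in terms of the weights. For each marginal, we find the infimum of the index for second-order models and in the limit of diffuse non-increasing weights. In that limit, dependence can at best halve the long-run standard deviation of the arrival times, whereas a first-order model can reduce it by any factor.

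Section 2 presents the results, and Section 3 discusses their scope. All proofs are in the Supplementary Material, which follows the references.

## 2 Dispersion of MTD point processes

### 2.1 Index of dispersion

Throughout, $F$ is a distribution on $[0,\infty)$ with a density, mean $\mu$, and variance $\sigma^2<\infty$. The weights $w=(w_1,\dots,w_L)$ form a probability vector, and lag $l$ is *active* if $w_l>0$. A *kernel* is any Markov kernel $K$ that leaves $F$ invariant.

**Definition 1.** Let $X_1\sim F$. For $i\ge2$, draw a lag $\ell_i\sim w$ independently of the past, and then draw $X_i$ from $K(X_{\max(1,i-\ell_i)},\cdot)$. The *common-kernel MTDPP* has arrival times $t_n=X_1+\dots+X_n$ and counting process $N(t)$. Its *index of dispersion*, and the *dispersion floor* of $(w,F)$, are
$$
D=\liminf_{n\to\infty}\frac{\operatorname{Var}(t_n)}{n\sigma^2},\qquad D_*(w,F)=\inf_K D .
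$$

If $K$ has a density, this is the stationary MTDPP of Zheng et al. (2024) with identical components. A renewal process has $D=1$.

**Remark 1.** Call a kernel *regular* if the copula of $F(dx)K(x,dy)$ has a polynomial density that is strictly positive on $[0,1]^2$. Our lower bounds hold for all kernels, while every upper bound on $D_*$ is proved with regular kernels. Suppose that $F$ has a positive continuous density on $[0,\infty)$. A regular kernel then has a positive continuous transition density and a bounded conditional mean. It therefore satisfies the hypotheses of Theorem 1 of Zheng et al. (2024), with drift function $1+x$.

### 2.2 Lower bounds

Following Wang and Wang (2011), $F$ is *$d$-completely mixable* if there are $d$ random variables, each with distribution $F$, whose sum is constant. This is impossible for $d=1$. Since durations are non-negative, it also requires $F$ to be supported in $[0,d\mu]$.

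**Theorem 1.** *If only one lag is active, then $D_*(w,F)=0$. Otherwise, let $d$ be the greatest common divisor of the differences between active lags, divided by the greatest common divisor of the active lags. Then $D_*(w,F)=0$ if and only if $F$ is $d$-completely mixable.*

Thus, the floor is positive whenever two consecutive lags are active. For marginals with unbounded support, which include all those covered by Theorem 1 of Zheng et al. (2024), any two active lags suffice.

To quantify the floor, let $(S_k)$ and $(S'_k)$ be independent random walks from zero with step distribution $w$. Let $M$ be the smallest positive integer visited by both, and define $A,B\ge1$ by $S_A=S'_B=M$. Put $W(\xi)=\sum_l w_l\xi^l$ and
$$
\Lambda(z)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-zW(e^{i\theta})|^2},\qquad |z|\le1,
$$
with the convention $1/\infty=0$.

**Theorem 2.** *For every $w$, the best lower bound that holds for all marginals is*
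$$
\inf_F D_*(w,F)=c(w):=\inf_{a}\frac{\sum_{k\ge0}a_k^2-E\sum_{k\ge0}a_{k+A}\,a_{k+B}}{\sum_{k\ge0}(a_k-a_{k+1})^2},\tag{1}
$$
*where $a$ ranges over non-zero, finitely supported real sequences. The value is unchanged if only positive continuous marginal densities and regular kernels are allowed. Moreover,*
$$
\tfrac12\,c_0(w)\le c(w)\le c_0(w)<\tfrac14,\qquad c_0(w)=\inf_{|z|=1,\ z\ne1}\frac1{|1-z|^2\Lambda(z)} .
$$

We next let the memory grow. Define
$$
\kappa(F)=\inf\Big\{\sigma^{-2}\operatorname{Var}_F(h):\ h(x)-Kh(x)=x-\mu\ \text{ for some kernel }K\Big\},
$$
and let $\rho_F$ be the smallest possible correlation between two random variables with distribution $F$.

**Theorem 3.** *For every $w$ and $F$, we have $D_*(w,F)\le\kappa(F)$. There is an absolute constant $C$ such that, if $w_1\ge w_2\ge\dots\ge w_L$, then*
$$
D_*(w,F)\ge\big(1-Cw_1^{1/3}\big)\,\kappa(F).
$$
*Furthermore, $1/\{2(1-\rho_F)\}\le\kappa(F)\le1$. In particular, $\kappa(F)\ge1/4$, with equality if and only if $F$ is symmetric about $\mu$.*

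Hence, for every marginal, diffuse non-increasing weights are asymptotically the least favorable for self-regulation. For exponential durations, $\rho_F=1-\pi^2/6$, so the limiting floor is at least $3/\pi^2\approx0.304$. Our value of $C$ is large, and Theorem 3 should be read as an asymptotic statement.

The bounds carry over to counts, for which the renewal benchmark is $\operatorname{Var}N(t)\sim\sigma^2t/\mu^3$.

**Proposition 1.** *Suppose that the chain $(X_i,\dots,X_{i-L+1})$ is Harris recurrent and geometrically ergodic, and that $F$ has a finite moment of some order greater than two. Then every lower bound on $D$ proved in this article also holds for $\mu^3\sigma^{-2}\liminf_{t\to\infty}\operatorname{Var}N(t)/t$.*

### 2.3 Models with explicit floors

**Example 1: Second-order MTDPPs**

For $L=2$, the floor does not depend on the marginal.

**Proposition 2.** *If $L=2$, then $D_*(w,F)=w_1w_2/(1+w_2)$ for every $F$.*

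Equal weights give $1/6$. The largest value is $3-2\sqrt2$, at $w_2=\sqrt2-1$.

**Example 2: MTDPPs built from exchangeable pairs**

Call $K$ *exchangeable* if $F(dx)K(x,dy)$ is symmetric. This class contains the stationary Lomax and Burr models of Zheng et al. (2024), when their variance is finite. It also contains the gamma-conditionals model of Zheng et al. (2022, Example 5), the type of construction suggested for self-regulation in the 2024 article.

**Proposition 3.** *Every exchangeable kernel satisfies $D\ge1/\{4\Lambda(-1)\}$. For every $w$ and every symmetric $F$, this is the infimum of $D$ over regular exchangeable kernels.*

When finite, $\Lambda(-1)$ is the variance of an autoregression with coefficients $-w_1,\dots,-w_L$ and unit innovation variance. For the weights $(0.5,0.3,0.2)$ used in the simulation study of Zheng et al. (2024), the bound is $57/290\approx0.197$.

### 2.4 Extension to lag-specific kernels

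The stationarity result of Zheng et al. (2024, Proposition 1) permits a different kernel $K_l$ at each lag. This larger class has no floor.

**Proposition 4.** *For every $w$, $F$, and $\epsilon>0$, there are regular kernels $K_1,\dots,K_L$ for which the resulting stationary MTDPP has $D<\epsilon$.*

## 3 Summary and discussion

Sharing one kernel across lags limits the regularity that an MTDPP can describe. Two ancestral lines that end at the same earlier duration may contain different numbers of transitions, and a common kernel cannot adjust for this difference. The kernels in Proposition 4 do adjust for it, because lag $l$ advances an underlying cycle by $l$ steps. A point pattern whose index of dispersion lies below the floor therefore calls for other weights or for lag-specific components. A richer family for the common kernel will not help.

The bounds are relative to a renewal process with the same marginal. They do not prevent the conditional intensity from dropping after an arrival, which is the sense of self-regulation used by Zheng et al. (2024). Nor do they limit the regularity obtained by choosing a marginal with small variance. We have not determined whether $c(w)=c_0(w)$ for all weights.

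## References

Bobkov, S. and Ledoux, M. (2019), "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Memoirs of the American Mathematical Society*, 261.

Brown, A., Rosenthal, J. S., and Zhou, Q. (2026), "Markov chain CLTs: resolving open problems," arXiv:2609.07819.

Cox, D. R. and Lewis, P. A. W. (1966), *The Statistical Analysis of Series of Events*, London: Methuen.

Derriennic, M.-M. (1981), "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *Journal of Approximation Theory*, 31, 325–343.

Gordin, M. I. and Lifšic, B. A. (1978), "The central limit theorem for stationary Markov processes," *Soviet Mathematics Doklady*, 19, 392–394.

Hammond, A. and Sheffield, S. (2013), "Power law Pólya's urn and fractional Brownian motion," *Probability Theory and Related Fields*, 157, 691–719.

Isham, V. and Westcott, M. (1979), "A self-correcting point process," *Stochastic Processes and their Applications*, 8, 335–347.

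Jones, G. L. (2004), "On the Markov chain central limit theorem," *Probability Surveys*, 1, 299–320.

Kaj, I., Krone, S. M., and Lascoux, M. (2001), "Coalescent theory for seed bank models," *Journal of Applied Probability*, 38, 285–300.

Kumar, R., Raghu, M., Sarlós, T., and Tomkins, A. (2017), "Linear additive Markov processes," in *Proceedings of WWW 2017*; arXiv:1704.01255.

Le, N. D., Martin, R. D., and Raftery, A. E. (1996), "Modeling flat stretches, bursts, and outliers in time series using mixture transition distribution models," *Journal of the American Statistical Association*, 91, 1504–1515.

Mikusiński, P., Sherwood, H., and Taylor, M. D. (1992), "Shuffles of Min," *Stochastica*, 13, 61–74.

Raftery, A. E. (1985), "A model for high-order Markov chains," *Journal of the Royal Statistical Society, Series B*, 47, 528–539.

Sz.-Nagy, B. and Foias, C. (1970), *Harmonic Analysis of Operators on Hilbert Space*, Amsterdam: North-Holland.

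Wang, B. and Wang, R. (2011), "The complete mixability and convex minimization problems with monotone marginal densities," *Journal of Multivariate Analysis*, 102, 1344–1360.

Wold, H. (1948), "On stationary point processes and Markov chains," *Scandinavian Actuarial Journal*, 1948, 229–240.

Wu, W. B. and Woodroofe, M. (2004), "Martingale approximations for sums of stationary processes," *The Annals of Probability*, 32, 1674–1690.

Zheng, X., Kottas, A., and Sansó, B. (2022), "On construction and estimation of stationary mixture transition distribution models," *Journal of Computational and Graphical Statistics*, 31, 283–293.

Zheng, X., Kottas, A., and Sansó, B. (2024), "Mixture modeling for temporal point processes with memory," arXiv:2407.03774.

---

# Supplementary Material

## S1 Notation

Since $F$ is continuous, we identify $x$ with $F(x)\in(0,1)$. A kernel then preserves Lebesgue measure, and acts as a contraction on the real Hilbert space $H$ of mean-zero functions in $L^2(0,1)$. The marginal enters only through $g=F^{-1}-\mu\in H$, with $\|g\|=\sigma$.

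For $0<r<1$, the operator $rK$ on $H$ belongs to the kernel that applies $K$ with probability $r$ and otherwise makes an independent draw. Let $\Pi$ be the orthogonal projection onto the fixed vectors of $K$. Its null space is the closure of the range of $I-K$.

Dividing the active lags by their greatest common divisor does not change the law of $(A,B)$. After this division, $M$ is a return time of a finite irreducible chain, formed by the ages of the two renewal processes. Hence $A$, $B$, and $\Delta=A-B$ have moments of all orders. Define the quadratic forms
$$
Q(h)=E\langle K^Ah,K^Bh\rangle,\qquad V(h)=V_K(h)=\|h\|^2-Q(h).
$$
Since $A$ and $B$ have the same law and are at least one,
$$
V(h)\ \ge\ \|h\|^2-E\|K^Ah\|^2\ \ge\ \|h\|^2-\|Kh\|^2\ \ge\ 0.\tag{S1}
$$

Let $u_j(z)=\sum_kP(S_k=j)z^k$, so that $\sum_ju_j(z)\xi^j=1/\{1-zW(\xi)\}$. Splitting the two walks at their successive common points gives
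$$
\sum_{j\ge0}x^ju_j(z)u_j(y)=\frac1{1-E[x^Mz^Ay^B]},\qquad 0\le x<1,\quad |z|,|y|\le1.\tag{S2}
$$
Take $y=\bar z$ and let $x\uparrow1$. Parseval's identity gives
$$
\Lambda(z)=\sum_{j\ge0}|u_j(z)|^2=\frac1{1-E[z^A\bar z^B]},\tag{S3}
$$
where all three terms are infinite exactly when $1-zW$ has a zero on the unit circle. For $|z|=1$, write
$$
\psi(z)=1/\Lambda(z)=1-Ez^\Delta=\tfrac12E|1-z^\Delta|^2 .
$$

Finally, let $(Y_k)$ be the stationary first-order chain with kernel $K$, and let $\nu_h$ be the spectral measure of $(h(Y_k))$ on the unit circle. Thus, $\int z^k\,d\nu_h=\langle h,K^{|k|}h\rangle$. If $\phi(z)=\sum_{k\ge0}\phi_kz^k$ has real, absolutely summable coefficients, then $\phi(K)h(Y_0)=E[\sum_k\phi_kh(Y_k)\mid Y_0]$. Therefore,
$$
\|\phi(K)h\|^2\le\int|\phi|^2\,d\nu_h.\tag{S4}
$$

## S2 Lemmas

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $V_i(h)=E\operatorname{Var}\{h(X_i)\mid\mathcal F_{i-1}\}$.

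**Lemma 1.** *For $h\in H$, we have $V_i(h)\to V(h)$, and hence $0\le Q(h)\le\|h\|^2$. There are constants $\eta_i\downarrow0$, depending only on $w$, such that, for $i>L$,*
$$
V_i(h)\ge(1-\eta_i)V(h)-\eta_i\|(I-K)h\|^2 .
$$

*Proof.* Generate a second copy $X_i'$ from the same past, using a fresh lag and a fresh transition. Then $V_i(h)=\frac12E\{h(X_i)-h(X_i')\}^2$.

Trace the ancestors of the two copies, always moving the line with the larger index. Until the lines meet, they use distinct lag variables. They therefore evolve as $i-S_k$ and $i-S_k'$, as long as the index being moved exceeds $L$.

Condition on all the lags, so that every duration still has law $F$. If $M\le i-L$, the two copies arise from their common ancestor by $A$ and $B$ conditionally independent transitions. The conditional expectation of $\frac12\{h(X_i)-h(X_i')\}^2$ is then $v_{A,B}$, where
$$
v_{a,b}=\|h\|^2-\langle K^ah,K^bh\rangle .
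$$
On the complementary event, it lies in $[0,2\|h\|^2]$. This proves the convergence. The bounds on $Q$ follow from $0\le V_i(h)\le\|h\|^2$.

One transition changes $h$ by an amount with second moment $2\langle h,(I-K)h\rangle$. By Minkowski's inequality, $v_{a,b}\le(a+b)^2\langle h,(I-K)h\rangle$. By (S1),
$$
2\langle h,(I-K)h\rangle=\|(I-K)h\|^2+\|h\|^2-\|Kh\|^2\le\|(I-K)h\|^2+V(h).
$$
Since $V_i(h)\ge V(h)-E[v_{A,B};\,M>i-L]$, we may take $\eta_i=E[(A+B)^2;\,M>i-L]$. ∎

The next two lemmas adapt the martingale approximations of Wu and Woodroofe (2004) and of Gordin and Lifšic (1978).

**Lemma 2.** *If $D<\infty$, there are $h_n\in H$ with $(I-K)h_n\to g$ and $\limsup_nV(h_n)\le\sigma^2D$.*

*Proof.* Let $f=\Pi g$. Since $\langle f,(I-K)f\rangle=0$, a transition almost surely leaves $f$ unchanged. Thus $f(X_i)=f(X_1)$ for all $i$, and $\operatorname{Cov}\{t_n,f(X_1)\}=n\|f\|^2$. It follows that $\operatorname{Var}(t_n)\ge n^2\|f\|^2$, so $\Pi g=0$.

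For $i>L$, let $\mathcal P_i=E(\cdot\mid\mathcal F_i)-E(\cdot\mid\mathcal F_{i-1})$. The recursion $u_j(z)=z\sum_lw_lu_{j-l}(z)$, valid for $j\ge1$, gives by induction
$$
\mathcal P_i\,h(X_{i+j})=\mathcal P_i\,\{u_j(K)h\}(X_i),\qquad j\ge0,\quad h\in H.
$$
Put $G_s=\sum_{j\le s}u_j(K)g=\sum_kP(S_k\le s)K^kg$. Then
$$
(I-K)G_s=g-\sum_{k\ge1}P(S_{k-1}\le s<S_k)K^kg,
$$
which has norm at most $2\sigma$.

Let $h_m=m^{-1}\sum_{s=0}^{m-1}G_s$. Fix $i_0>L$ with $\eta=\eta_{i_0}<1$, and take $m=n-i_0+1$. Orthogonality of martingale differences, Lemma 1, and convexity of $V$ give
$$
\operatorname{Var}(t_n)\ge\sum_{i=i_0}^nV_i(G_{n-i})\ge m\{(1-\eta)V(h_m)-4\eta\sigma^2\}.
$$
Letting $n\to\infty$ and then $i_0\to\infty$ yields $\liminf_mV(h_m)\le\sigma^2D$.

Next, $(I-K)h_m=g-\sum_{k\ge1}p_kK^kg$, where $p_k=m^{-1}E\min\{\ell,(m-S_{k-1})_+\}$ and $\ell\sim w$ is independent of $S$. The $p_k$ are non-increasing, sum to one, and satisfy $p_1\le L/m$. Hence $\sum_kp_kK^k$ is a contraction whose product with $I-K$ has norm at most $2L/m$. As $g$ lies in the closure of the range of $I-K$, we obtain $(I-K)h_m\to g$. Passing to a subsequence completes the proof. ∎

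In particular, an inequality $V(h)\ge c\|(I-K)h\|^2$ on $H$ implies $D\ge c$.

**Lemma 3.** *(i) If $K$ is regular, then $\|K\|<1$ on $H$, and $\operatorname{Var}(t_n)/n\to V((I-K)^{-1}g)$.*

*(ii) For any kernel $K$ and any $h\in H$, there are regular kernels $K'$ for which $V_{K'}((I-K')^{-1}(I-K)h)$ is arbitrarily close to $V_K(h)$. They can be taken exchangeable if $K$ is exchangeable.*

*Proof.* (i) The copula density has a positive lower bound, so $K=r\tilde K$ on $H$ for some kernel $\tilde K$ and some $r<1$. Let $h=(I-K)^{-1}g$. The difference between $t_n-n\mu$ and the martingale
$$
\sum_{i=L+1}^n\Big\{h(X_i)-\sum_lw_lKh(X_{i-l})\Big\}
$$
consists of boundary terms that are bounded in $L^2$. The increments have variances $V_i(h)$, so Lemma 1 applies.

(ii) Subtracting $\Pi h$ from $h$ changes neither $(I-K)h$ nor $V_K(h)$, so assume $\Pi h=0$. Let $T_m$ be the Bernstein–Durrmeyer operator, with transition density
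$$
(m+1)\sum_{k=0}^m\binom mk^2(st)^k\{(1-s)(1-t)\}^{m-k},\qquad s,t\in[0,1].
$$
It is a symmetric Markov kernel, and $T_m\to I$ strongly in $L^2$ (Derriennic, 1981). The kernel $K'=rT_mKT_m$ is regular, and is exchangeable if $K$ is.

As $m\to\infty$, we have $K'\to rK$ and $(I-K')^{-1}\to(I-rK)^{-1}$ strongly. As $r\uparrow1$, the mean ergodic theorem gives
$$
(I-rK)^{-1}(I-K)h=h-(1-r)K(I-rK)^{-1}h\to h .
$$
Apply dominated convergence in the definition of $V$, first in $m$ and then in $r$. ∎

**Lemma 4.** *For every kernel and every $h\in H$, we have $\int\psi\,d\nu_h\le2V(h)$.*

*Proof.* Fix $a\le b$, and let $y=K^{b-a}h$. The form $[x,x']=\langle x,x'\rangle-\langle K^ax,K^ax'\rangle$ satisfies $0\le[x,x]\le\|x\|^2$. Since $\|y\|\le\|h\|$,
$$
4[h,y]\ge-[h-y,h-y]\ge-\|h-y\|^2\ge-2\{\|h\|^2-\langle h,y\rangle\}.
$$
Consequently,
$$
v_{a,b}=\|h\|^2-\langle h,y\rangle+[h,y]\ge\tfrac12\{\|h\|^2-\langle h,K^{b-a}h\rangle\}.
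$$
Average over $(A,B)$, using $v_{a,b}=v_{b,a}$ and $\int\psi\,d\nu_h=\|h\|^2-E\langle h,K^{|\Delta|}h\rangle$. ∎

The following construction permutes quantile intervals, in the manner of the shuffles of Mikusiński et al. (1992).

**Lemma 5.** *Let $(Z_k)$ be any strictly stationary sequence with marginal $F$. Put $s(j)=\operatorname{Var}(Z_1+\dots+Z_j)$, with $s(0)=0$. For every $\epsilon>0$, some regular kernel satisfies $\sigma^2D\le\frac12E\,s(|\Delta|)+\epsilon$.*

*Proof.* Divide $(0,1)$ into $m$ equal cells, labeled by $\mathbb Z/m\mathbb Z$ in an order to be chosen. Let the *cyclic kernel* $K$ move from cell $i$ to a uniform point of cell $i+1$. For $y\in\mathbb R^m$, viewed as a function constant on cells, define the seminorm
$$
\|y\|_\Delta^2=\frac12E\Big[\frac1m\sum_i(y_{i+1}+\dots+y_{i+|\Delta|})^2\Big]\le\frac12E(\Delta^2)\,\|y\|^2 .
$$
Write $g=\gamma+e$, where $\gamma$ is constant on cells and $e$ has mean zero on each cell. Since $\sum_i\gamma_i=0$, there is an $h\in H$, constant on cells, with $h_i-h_{i+1}=\gamma_i$. Now $Ke=0$, and $K$ is an isometry on functions constant on cells. Hence $(I-K)(h+e)=g$ and
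$$
V(h+e)=\|e\|^2+\tfrac12E\|K^Ah-K^Bh\|^2=\|e\|^2+\|\gamma\|_\Delta^2 .\tag{S5}
$$

To choose the labels, take $m=pq$. Form a random vector $y$ by concatenating $q$ independent copies of $(Z_1-\mu,\dots,Z_p-\mu)$. Among the cyclic windows of length $j$, a fraction at most $j/p$ cross a block boundary. The sum over such a window has second moment at most $j^2\sigma^2$. Therefore,
$$
E\|y\|_\Delta^2\le\tfrac12E\,s(|\Delta|)+\sigma^2E|\Delta|^3/(2p).
$$

Label the cells so that $y$ becomes a non-decreasing function on $(0,1)$. Then
$$
\|g-y\|^2=\|e\|^2+\|\gamma-y\|^2
$$
is the squared quadratic Wasserstein distance between the law of $g$ and the empirical law of $y$. Its expectation tends to zero as $q\to\infty$. Indeed, convexity reduces this claim to an independent sample of size $q$, for which it follows from the finite second moment (Bobkov and Ledoux, 2019).

By Minkowski's inequality, the expectation of (S5) is less than $\frac12E\,s(|\Delta|)+\epsilon$ for large $p$ and then large $q$. Fix a labeling with this property, and apply Lemma 3. ∎

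**Lemma 6.** *Suppose that the weights are non-increasing, and that $\omega=w_1\le1/10$. Then:*

*(i) $V(Kh)\le V(h)/(1-3\omega)$ for every kernel and every $h\in H$;*

*(ii) $|1-z|^2\{\Lambda(z)-1\}\le242\,\omega$ for $|z|=1$, $z\ne1$.*

*Proof.* Let $P(J=j)=j(w_j-w_{j+1})$, with $w_l=0$ for $l>L$. A uniform draw from $\{1,\dots,J\}$ has law $w$, and $E(1/J)=\omega$. We first show that
$$
P(A=k)\le3\omega\,P(A\ge k),\qquad k\ge1.\tag{S6}
$$

A step with law $w$ stochastically dominates a uniform variable on $(0,1/\omega)$. For a walk with these uniform steps, the mean overshoot of any level is at most $1/(2\omega)$. Wald's identity therefore gives
$$
\sum_{i\le t}u_i(1)=E\,\#\{k\ge0:S_k\le t\}\le1+2\omega t .
$$
Condition on $S_0,\dots,S_{k-1}$, and on $S'$ up to its first position beyond $S_{k-1}$, say $S_{k-1}+j$ with $j\ge1$. This determines whether $A\ge k$. The conditional probability that $S'$ visits $S_k$ is
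$$
\sum_{i\ge0}u_i(1)w_{i+j}\le\sum_{i\ge0}u_i(1)w_{i+1}=E\Big[J^{-1}\sum_{i<J}u_i(1)\Big]\le3\omega ,
$$
which proves (S6).

(i) Put $e_k=\|K^kh\|^2-\|K^{k+1}h\|^2$. The Cauchy–Schwarz inequality for the non-negative form $\langle x,x'\rangle-\langle Kx,Kx'\rangle$ gives
$$
V(Kh)-V(h)\le-e_0+E\sqrt{e_Ae_B}\le E\,e_A .
$$
By (S6) and (S1),
$$
E\,e_A\le\frac{3\omega}{1-3\omega}\sum_{k\ge0}P(A>k)e_k=\frac{3\omega}{1-3\omega}\big\{\|h\|^2-E\|K^Ah\|^2\big\}\le\frac{3\omega}{1-3\omega}V(h).
$$

(ii) Write $W=W(e^{i\theta})$, and let integrals be with respect to $d\theta/(2\pi)$. Given $J$, take $l_1,l_2$ independent and uniform on $\{1,\dots,J\}$. Let $l_3$ be the element of that set congruent to $l_1+l_2$ modulo $J$. Each $\xi_j=e^{i\theta l_j}$ satisfies $E|\xi_j-W|^2=1-|W|^2$.

With probability $(1-\omega)/2$, we have $l_3=l_1+l_2$. On this event $|1-\xi_1|=|\xi_2-\xi_3|$, and so $|1-W|\le\sum_{j=1}^3|\xi_j-W|$. Squaring and taking expectations gives
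$$
|1-W|^2\le\frac{18}{1-\omega}(1-|W|^2)\le20(1-|W|^2).
$$

Since lags 1 and 2 are active and $z\ne1$, the function $1-zW$ has no zero on the circle. Using $|1-z|\le|1-zW|+|1-W|$, we obtain
$$
|1-z|^2\{\Lambda(z)-1\}=\int\frac{|1-z|^2|W|^2}{|1-zW|^2}\le2\int|W|^2+40\int|W|^2\operatorname{Re}\frac{1+zW}{1-zW}.
$$
The first integral on the right is $\sum_lw_l^2\le\omega$. In the second, replace $z$ by $rz$, expand in powers of $W$, and let $r\uparrow1$. Since $\int|W|^2W^k=P(S_{k+1}=S_1')$, this integral is at most
$$
2\sum_{k\ge0}P(S_{k+1}=S'_1)=2P(B=1)\le6\omega ,
$$
by (S6). The total is at most $242\,\omega$. ∎

## S3 Proofs of theorems

**Proof of Theorem 1.** With one active lag, $\Delta=0$, and Lemma 5 gives $D_*=0$.

Otherwise, in studying $\Delta$ we may assume that the active lags have greatest common divisor one. By (S3), $\psi(z)=0$ exactly when some $\xi$ on the unit circle satisfies $\xi^l=\bar z$ for every active $l$. These powers of $\xi$ agree exactly when $\xi^d=1$. Every active lag is coprime to $d$, so the zeros of $\psi$ are precisely the $d$th roots of unity.

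Since $\psi(z)=\frac12E|1-z^\Delta|^2$, the support of $\Delta$ generates the group $d\mathbb Z$. Write $d$ as an integer combination of finitely many points of this support. The triangle inequality then gives
$$
|1-z^d|^2\le C_w\,\psi(z),\qquad|z|=1,
$$
with $C_w$ depending only on $w$. By Lemma 4, $E\{h(Y_0)-h(Y_d)\}^2\le2C_wV(h)$. Also,
$$
\sum_{j=0}^{d-1}\{(I-K)h\}(Y_j)=h(Y_0)-h(Y_d)+\sum_{j=1}^d\{h(Y_j)-Kh(Y_{j-1})\}.
$$
The last sum has variance $d(\|h\|^2-\|Kh\|^2)\le dV(h)$. Applying these bounds to the sequence in Lemma 2 yields
$$
\operatorname{Var}\{g(Y_0)+\dots+g(Y_{d-1})\}\le\big(\sqrt{2C_w}+\sqrt d\,\big)^2\sigma^2D .
$$
The left side is at least the minimum variance of a sum of $d$ variables with law $F$. This minimum is attained, by tightness and Fatou's lemma. It is therefore positive unless $F$ is $d$-completely mixable.

Conversely, suppose that $d$ variables with law $F$ have constant sum. Extend them periodically and apply a uniform random shift. The resulting stationary sequence has $s(j)=0$ whenever $d$ divides $j$. Since $d$ divides $\Delta$, Lemma 5 gives $D_*=0$. ∎

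**Proof of Theorem 2.** We use the standard embedding of a contraction in a backward shift (Sz.-Nagy and Foias, 1970). Suppose first that $\|K\|<1$, and put $b_k=(I-K^*K)^{1/2}K^kh$. Telescoping gives
$$
\langle K^ih,K^jh\rangle=\sum_{k\ge0}\langle b_{k+i},b_{k+j}\rangle,\qquad i,j\ge0 .
$$
The inequality defining $c(w)$ extends by continuity to square-summable sequences. Apply it to each coordinate of $(b_k)$ in an orthonormal basis of $H$, and sum. This gives $V(h)\ge c(w)\|(I-K)h\|^2$. For a general kernel, use $rK$ and let $r\uparrow1$. By Lemma 2, $D\ge c(w)$.

Conversely, let $a\ne0$ be supported on $\{0,\dots,m-1\}$. On $\{-1,1\}^m$ with the uniform law, let $K$ map $(\xi_0,\dots,\xi_{m-1})$ to $(\xi',\xi_0,\dots,\xi_{m-2})$, where $\xi'$ is a fresh fair sign. For $h=\sum_ka_k\xi_k$, we have $K^jh=\sum_ka_{k+j}\xi_k$. Hence $V(h)/\|(I-K)h\|^2$ is the ratio in (1).

Identify the states with $2^m$ equal cells of $(0,1)$, ordered so that $g_0=(I-K)h$ is non-decreasing, and draw positions within cells uniformly. By Lemma 3(ii), there is a regular $K'$ for which
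$$
V_{K'}((I-K')^{-1}g_0)/\|g_0\|^2
$$
is arbitrarily close to the ratio in (1). For fixed $K'$, this expression is continuous in $g_0$.

Since $g_0$ is bounded and non-decreasing, it is an $L^2$ limit of centered quantile functions of positive continuous densities on $[0,\infty)$. To see this, translate its law into $(0,\infty)$, smooth it slightly, and mix in a small exponential component. Lemma 3(i) now proves (1), also for the restricted class.

By (S4) and Lemma 4, every kernel satisfies
$$
c_0(w)\|(I-K)h\|^2\le c_0(w)\int|1-z|^2d\nu_h\le\int\psi\,d\nu_h\le2V(h).
$$
Thus $c(w)\ge c_0(w)/2$.

For the upper bound, fix $z=e^{i\theta}\ne1$. Let $Z_k=1+\cos(k\theta+U)$, with $U$ uniform on $(0,2\pi)$. This stationary sequence has an arcsine marginal density, and $s(j)=\sigma^2|1-z^j|^2/|1-z|^2$. Lemma 5 gives $c(w)\le\psi(z)/|1-z|^2$, and hence $c(w)\le c_0(w)$.

Finally, if $l$ is the smallest active lag, then (S3) gives $\Lambda(-1)\ge1+w_l^2$. Therefore $c_0(w)<1/4$. ∎

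**Proof of Theorem 3.** Lemma 3 and the inequality $V(h)\le\|h\|^2$ give $D_*\le\kappa(F)$.

For the lower bound, we may assume that $\omega=w_1\le1/10$, by enlarging $C$. Put $\delta=\omega^{1/3}$ and $\varepsilon^2=242\,\omega$, and note that $(1-3\omega)^{-1}\le1+\delta$. For $s>0$, let $R_s=\{(1+s)I-K\}^{-1}$, which has norm at most $1/s$. We claim that
$$
\|R_\delta(I-K)h\|^2\le(1+8\varepsilon^2/\delta^2)\,V(h),\qquad h\in H.\tag{S7}
$$
Both sides are continuous as $rK\to K$, so we may assume $\|K\|<1$. Let $y=R_\delta h$ and $f=(I-K)y$. We bound the two terms in $\|f\|^2=V(f)+Q(f)$ separately.

Since $h=f+\delta y$ and $y-f=Ky$, expanding the quadratic form gives
$$
V(h)=(1+\delta)V(f)+\delta\{(1+\delta)V(y)-V(Ky)\}.
$$
By Lemma 6(i), the expression in braces is non-negative. Hence $V(f)\le V(h)$.

To bound $Q(f)$, set $x=1$ in (S2) and clear the denominator. This is an identity between double power series. For $v\in H$, replace the monomial of degrees $(a,b)$ by $\langle K^av,K^bv\rangle$. All series converge absolutely because $\|K\|<1$, and we obtain $\sum_{j\ge0}V(u_j(K)v)=\|v\|^2$. Since $u_0=1$,
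$$
Q(v)=\sum_{j\ge1}V(u_j(K)v)\le\sum_{j\ge1}\|u_j(K)v\|^2 .
$$
Together with (S3), (S4), and Lemma 6(ii), this gives
$$
Q((I-K)v)\le\int\sum_{j\ge1}|(1-z)u_j(z)|^2\,d\nu_v\le\varepsilon^2\|v\|^2,\qquad v\in H.\tag{S8}
$$

Lemma 6(ii) also shows that, on the unit circle,
$$
\psi(z)\ge\frac{|1-z|^2}{\varepsilon^2+|1-z|^2}\ge\Big|\frac{1-z}{1+\varepsilon-z}\Big|^2 .
$$
By (S4) and Lemma 4, $\|R_\varepsilon(I-K)h\|^2\le2V(h)$. Take $v=R_\delta R_\varepsilon(I-K)h$, so that
$$
f=\varepsilon v+(I-K)v,\qquad\|v\|^2\le2V(h)/\delta^2 .
$$
By Lemma 1, $Q^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Thus (S8) yields $Q(f)^{1/2}\le2\varepsilon\|v\|$, and so $Q(f)\le8\varepsilon^2V(h)/\delta^2$. This proves (S7).

If $D<\infty$, apply (S7) to the sequence in Lemma 2 to obtain
$$
\|R_\delta g\|^2\le(1+8\varepsilon^2/\delta^2)\,\sigma^2D .
$$
The function $(1+\delta)R_\delta g$ solves $(I-K')h=g$ for the kernel $K'=K/(1+\delta)$. By the definition of $\kappa(F)$,
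$$
\kappa(F)\le(1+\omega^{1/3})^2(1+1936\,\omega^{1/3})\,D,
$$
which implies the stated lower bound.

It remains to bound $\kappa(F)$. The independence kernel, with $h=g$, gives $\kappa(F)\le1$. If $(I-K)h=g$, then
$$
\sigma^2=\langle g,(I-K)h\rangle=E\big[h(Y_1)\{g(Y_1)-g(Y_0)\}\big]\le\|h\|\,\sigma\sqrt{2(1-\rho_F)} .
$$
Hence $\kappa(F)\ge1/\{2(1-\rho_F)\}$. The minimum correlation $\rho_F$ is attained, and equals $-1$ exactly when $F$ is symmetric. In that case, the reflection $x\mapsto2\mu-x$ and $h=g/2$ give $\kappa(F)=1/4$. ∎

## S4 Proofs of propositions

**Proof of Proposition 1.** For a geometrically ergodic Harris chain and a function with a finite stationary moment of order greater than two, the central limit theorem holds from every initial law. The limiting variance is the long-run variance of the stationary chain (Jones, 2004). Thus $(t_n-n\mu)/\sqrt n$ converges in law to $\mathcal N(0,\tau^2)$, where $\tau^2=\lim_n\operatorname{Var}(t_n)/n$ is computed under the stationary start.

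Under that start, $X_1,\dots,X_L$ each have law $F$ and are independent of the later lags. The proofs of Lemmas 1 and 2 use nothing else about the start, except to show that $\Pi g=0$. Here, that fact follows from the law of large numbers for the chain, because $(\Pi g)(X_i)$ is constant in $i$ under Definition 1. Hence Lemma 2 holds with $\tau^2$ in place of $\sigma^2D$, and so does every lower bound derived from it.

The identity $\{N(t)\ge n\}=\{t_n\le t\}$ shows that $\{N(t)-t/\mu\}/\sqrt t$ converges in law to $\mathcal N(0,\tau^2/\mu^3)$. Variance is lower semicontinuous under convergence in law, so $\liminf_t\operatorname{Var}N(t)/t\ge\tau^2/\mu^3$. ∎

**Proof of Proposition 2.** Write $w=(p,q)$. By Theorem 1, we may assume $pq>0$.

If the first steps of the two walks differ, the gap between them is one. The trailing walk then closes the gap with probability $p$, and otherwise takes a lead of one. Thus $P(A=B=1)=p^2+q^2$ and, for $j\ge1$,
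$$
P\{(A,B)=(j,j+1)\}=P\{(A,B)=(j+1,j)\}=p^2q^{2j-1},\qquad P(A=B=j+1)=2p^2q^{2j}.
$$
It follows that $|\Delta|\le1$ and $\frac12P(\Delta\ne0)=pq/(1+q)$. Lemma 5 gives $D_*\le pq/(1+q)$ for every $F$.

For the lower bound, let $y=h+qKh$. The probabilities above give
$$
Q(h)=q^2\|Kh\|^2+p^2\sum_{j\ge1}q^{2j-2}\|K^jy\|^2\le q^2\|Kh\|^2+\frac p{1+q}\|y\|^2 .
$$
Substituting $\|y\|^2=(1+q)\|h\|^2+q(1+q)\|Kh\|^2-q\|h-Kh\|^2$, we obtain
$$
Q(h)\le p\|h\|^2+q\|Kh\|^2-\frac{pq}{1+q}\|h-Kh\|^2 .
$$
Hence $V(h)\ge pq(1+q)^{-1}\|(I-K)h\|^2$, and Lemma 2 applies. ∎

**Proof of Proposition 3.** An exchangeable kernel is self-adjoint on $H$. For $\lambda\in[-1,1)$ and $W=W(e^{i\theta})$,
$$
2(1-\lambda W)=(1-\lambda)(1+W)+(1+\lambda)(1-W).
$$
Moreover, $\operatorname{Re}\{(1+W)(1-\overline W)\}=1-|W|^2\ge0$. Hence $2|1-\lambda W|\ge(1-\lambda)|1+W|$. By (S3),
$$
1-E\lambda^{A+B}=\frac1{\Lambda(\lambda)}\ge\frac{(1-\lambda)^2}{4\Lambda(-1)},
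$$
and this also holds at $\lambda=1$. The spectral theorem gives $V(h)\ge\|(I-K)h\|^2/\{4\Lambda(-1)\}$, and Lemma 2 gives the bound on $D$.

If $F$ is symmetric, the reflection kernel is exchangeable and satisfies $Kg=-g$. Then $h=g/2$ solves $(I-K)h=g$, and $V(h)=\sigma^2/\{4\Lambda(-1)\}$. Lemma 3 completes the proof. ∎

**Proof of Proposition 4.** For lag-specific kernels, put $\bar K=\sum_lw_lK_l$. Define $V$ as before, with $K^A$ replaced by $K_{s_A}\cdots K_{s_1}$, where $s_1,s_2,\dots$ are the steps of $S$, and similarly for $K^B$.

The two-copy argument of Lemma 1 again gives $V_i(h)\to V(h)$. If $(I-\bar K)h=g$, the martingale with increments $h(X_i)-\sum_lw_lK_lh(X_{i-l})$ differs from $t_n-n\mu$ by terms bounded in $L^2$. Thus $\sigma^2D=V(h)$.

Let $\Gamma$ be a cyclic kernel from the proof of Lemma 5, with a prime number $m>L$ of cells, and take $K_l=\Gamma^l$. On mean-zero functions constant on cells, the eigenvalues of $\bar K$ are $W(\zeta)$, where $\zeta^m=1$ and $\zeta\ne1$. None equals one, since that would require $\zeta^l=1$ for an active lag $l<m$. On functions with mean zero on each cell, $\bar K$ vanishes. Hence $I-\bar K$ is invertible on $H$.

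With $g=\gamma+e$ as in Lemma 5, the solution of $(I-\bar K)h=g$ is $h=h_0+e$, where $h_0$ is constant on cells. The product of the kernels along either ancestral line is $\Gamma^M$. Therefore,
$$
V(h)=\|h\|^2-E\|\Gamma^Mh\|^2=\|e\|^2,
$$
which is less than $\epsilon\sigma^2$ for large $m$.

Finally, replace each $K_l$ by the regular kernel $rT_nK_lT_n$. Letting $n\to\infty$ and then $r\uparrow1$, as in Lemma 3(ii), the resulting values of $\sigma^2D$ converge to $\|e\|^2$. ∎
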